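# Preferred Symmetric-Difference Repairs on Data-Graphs: Exact Complexity and the Limits of Decidability

Claude

*Autonomous unpublished manuscript*

## Abstract

When inconsistent data-graphs are repaired by deleting facts, the usual preference criteria leave consistent query answering (CQA) in $\Pi_2^p$. We determine its data complexity when facts can also be inserted, for GXPath constraints with negation. Under the cardinality criterion, CQA remains $\Delta_2^p[\log n]$-complete. With positive weights on an infinite data domain it becomes $\mathrm{P}^{\mathrm{NEXP}}$-complete. The upper bound assumes that cheap values have short encodings, and the lower bound holds for input graphs without edges. Over finite alphabets we prove a trichotomy that covers every multiset order and every cardinality prioritization of the labels. CQA is $\Delta_2^p[\log n]$-complete, $\Pi_1^0$-complete, or complete for the $\omega^\kappa$-c.e. sets, and both the case and $\kappa$ can be read off the order. Finally, set inclusion gives a $\Pi_1^0$-complete problem, which priority levels on labels can make $\Pi_2^0$-complete.

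## 1 Introduction

A database that violates its integrity constraints can still be queried through its *repairs*, the consistent databases closest to it. The consistent answers are those that hold in every repair (Arenas, Bertossi, and Chomicki 1999). A violation may come from a wrong fact or from a missing one, so the original notion of repair allows both deletions and insertions and minimizes the symmetric difference. Preferences then say which changes are more acceptable than others.

For graph databases, Barceló and Fontaine (2017) proved that CQA under regular path constraints is $\Pi_2^p$-complete for subset repairs and undecidable for superset and symmetric-difference repairs. Abriola et al. (2023a) studied data-graphs with constraints in GXPath (Libkin, Martens, and Vrgoč 2016) and showed that the existence of a superset repair is undecidable. Abriola et al. (2023b) obtained NP-hardness results for superset repairs preferred by weights or multisets. Cardinality-minimal repairs with both kinds of change have been studied for relational databases (Lopatenko and Bertossi 2007) and for SHACL (Ahmetaj, Merkl, and Pichler 2024).

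The closest work is that of Pardal et al. (2024). They classify preferred *subset* repairs of data-graphs under six criteria, including one based on multisets. For all six, repair checking is in coNP and CQA is in $\Pi_2^p$, as without preferences. They leave CQA for preferred superset and symmetric-difference repairs open.

We address the symmetric-difference case for GXPath with negation, and find how far their upper bounds extend (Table 1).

- **Cardinality** keeps its complexity, although CQA without preferences is now undecidable.
- **Weights** also give decidability, under a mild encoding assumption. However, CQA rises from $\Delta_2^p$ to $\mathrm{P}^{\mathrm{NEXP}}$, and repair checking from coNP to coNEXP.
- **Multisets** give undecidability for every order, as soon as there are two edge labels and two data values. Over finite alphabets we find the exact complexity for each order, and for each cardinality prioritization of the labels.
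- **Inclusion, prioritized inclusion and multisets**, which are equally hard for subset repairs, are separated unconditionally.

We encode computations in finite structures in the manner of Trakhtenbrot (1950) and Jones and Selman (1974). The main difficulty is that a repair may rewrite the input of the encoded computation, and may pay almost nothing for rewiring edges. For weights and multisets we therefore store the input in the *multiplicities* of expensive labels.

Section 2 fixes the definitions. Section 3 treats repair checking and develops the encodings. Section 4 classifies CQA, and Section 5 lists open cases.

## 2 Preliminaries

Let $\Sigma_e$ be a finite set of edge labels. The set $\Sigma_n$ of data values is either finite or the set of positive integers, written in binary. Both sets are non-empty, and $\Sigma$ is their disjoint union. A *data-graph* consists of finitely many nodes, each with a data value, and of edges $(u,a,u')$ with $a\in\Sigma_e$. Nodes and edges are its *facts*. The *label* of a node is its value.

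The path and node expressions of GXPath are

$$\alpha ::= \varepsilon \mid \_ \mid a \mid a^- \mid [\varphi] \mid \alpha\alpha \mid \alpha\cup\alpha \mid \alpha\cap\alpha \mid \alpha^* \mid \overline{\alpha} \mid \alpha^{n,m}$$

$$\varphi ::= c^= \mid c^{\neq} \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \langle\alpha\rangle \mid \langle\alpha=\alpha\rangle \mid \langle\alpha\neq\alpha\rangle .$$

Path expressions denote binary relations. Here $\varepsilon$ is the identity, $\_$ is any edge, $[\varphi]$ is the identity on the nodes satisfying $\varphi$, $\overline\alpha$ is the complement, and $\alpha^{n,m}$ is the union of the powers from $n$ to $m$. The tests $c^=$ and $c^{\neq}$ compare the value of a node with $c$. The expression $\langle\alpha\rangle$ holds at nodes with an $\alpha$-successor. The expression $\langle\alpha=\beta\rangle$ holds at nodes with an $\alpha$-successor and a $\beta$-successor of equal value, and $\langle\alpha\ne\beta\rangle$ is analogous.

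A data-graph is *consistent* with a finite set $R$ of expressions if each of them holds at all nodes, or at all pairs of nodes. This can be tested in polynomial time (Libkin, Martens, and Vrgoč 2016). The empty graph $\emptyset$ is always consistent.

We write $\top$ for $\varepsilon\cup\overline\varepsilon$, and $\alpha\sqsubseteq\beta$ for the constraint $\beta\cup\overline\alpha$. Converses of compound expressions are obtained by pushing $^-$ inwards. Thus $\alpha^-\alpha\sqsubseteq\varepsilon$ says that $\alpha$ is a partial function. The constraints $\langle\top[\varphi]\rangle$ and $[\varphi]\top[\varphi]\sqsubseteq\varepsilon$ say that exactly one node satisfies $\varphi$.

The node expression $\neg\langle\top\overline\alpha\rangle$ is true everywhere if the constraint $\alpha$ is satisfied, and false everywhere otherwise. For a node constraint $\varphi$, use $\neg\langle\top[\neg\varphi]\rangle$. Hence constraints can be combined by Boolean connectives on non-empty graphs, and all our lower bounds also hold with node constraints only.

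### 2.1 Types of preferences

A *candidate* for $G$ is a data-graph $H$ that agrees with $G$ on the values of their common nodes. Its other nodes are *new*. We write $G\oplus H$ for the set of facts that lie in exactly one of the two graphs. A preference criterion specifies when a candidate $H'$ *beats* a candidate $H$.

**Definition 1.** A *repair* of $G$ is a consistent candidate that no consistent candidate beats.

We adapt the criteria of Pardal et al. (2024). Inserted facts do not belong to $G$, so we attach priority levels to labels rather than to facts.

1. *Inclusion.* $H'$ beats $H$ if $G\oplus H'\subsetneq G\oplus H$.
2. *Prioritized inclusion.* A finite $\Sigma$ is partitioned into levels $P_1,\dots,P_r$. Then $H'$ beats $H$ if, on the first level where $G\oplus H'$ and $G\oplus H$ disagree, the former is a proper subset of the latter.
3. *Weights.* A polynomial-time function $w$ gives each label $x$ a positive integer weight $w(x)=O(2^{|x|})$. The cost $\delta(H)$ is the total weight of $G\oplus H$, and lower cost wins. *Cardinality* is the case $w\equiv 1$.

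We call $w$ *honest* if the $k$-th least value of weight $t$, when it exists, has a number of bits polynomial in $t+k$. Our upper bounds use this to find cheap values to insert. Constant weights are honest. So is $w(i)=i$, which Pardal et al. use on data values in their $\Delta_2^p$-hardness proof.

We treat the two remaining criteria together.

**Definition 2.** A *ranking* of a finite $\Sigma$ consists of a partition $\mathcal C$ of $\Sigma$ into classes, a partial order on $\mathcal C$, and positive integer weights $w$ on $\Sigma$. The cost $\delta(H)\in\mathbb N^{\mathcal C}$ gives, for each class $K$, the total weight of the facts of $G\oplus H$ with label in $K$. We write $y\prec z$ if $y\ne z$ and, whenever $y(K)>z(K)$, there is $K'>K$ with $y(K')<z(K')$. Then $H'$ beats $H$ if $\delta(H')\prec\delta(H)$.

This is the order of Dershowitz and Manna (1979). With unit weights, singleton classes give the *multiset* criterion, and a chain of classes gives *prioritized cardinality*. The multiset criterion is defined in the same way when $\Sigma$ is infinite.

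Criteria 1–3 and rankings are well founded, so every consistent candidate is a repair or is beaten by one.

For a non-empty antichain $S\subseteq\mathcal C$, let ${\Downarrow}S$ be the set of classes strictly below some member of $S$, and let $U_S=\mathcal C\setminus{\Downarrow}S$. The set $U_S$ is upward closed, and it contains $S$ and all maximal classes. The following is immediate from Definition 2.

**Observation 3.** If $y\le z$ on $U_S$ and $y<z$ on all of $S$, then $y\prec z$. Conversely, if $y\prec z$, these inequalities hold when $S$ is the set of maximal elements among the classes where $y$ and $z$ differ.

**Definition 4.** An antichain $S$ is *productive* if the classes in ${\Downarrow}S$ together contain an edge label and a data value. We let $\kappa$ be the maximum of $|U_S|$ over productive $S$, and $\kappa=0$ if there is none. A ranking is *bounded* if each maximal class contains all of $\Sigma_e$ or all of $\Sigma_n$.

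A bounded ranking has $\kappa=0$, since ${\Downarrow}S$ contains no maximal class.

**Example 1.** Take edge labels $\mathit{high}>\mathit{low}$, one data value $c$, and the multiset criterion. If $c>\mathit{high}$, the ranking is bounded. If $c$ is incomparable to both labels, it is unbounded and $\kappa=0$. If $c<\mathit{high}$, then $\kappa=1$. A chain of $k\ge2$ edge labels above $c$ has $\kappa=k-1$.

### 2.2 Computational problems related to preferred repairs

Fix a criterion, a set $R$ of constraints and a path expression $q$.

- **Repair checking:** given $G$ and $H$, decide whether $H$ is a repair of $G$.
- **CQA:** given $G$ and nodes $v,v'$, decide whether $(v,v')$ satisfies $q$ in every repair of $G$.

A candidate *falsifies* $q$ if $(v,v')$ does not satisfy $q$ in it, which includes the case where $v$ or $v'$ is missing. A problem is *complete* for a class if it belongs to the class for all $R,q$ and is hard for some $R,q$. Reductions are many-one. They run in polynomial time for the decidable classes, and are computable otherwise.

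**Complexity classes.** The class $\mathrm{P}^{\mathrm{NEXP}}$ is polynomial time with a NEXP oracle. We use that $\Delta_2^p[\log n]$ equals polynomial time with non-adaptive NP queries (Hemachandra 1989; Buss and Hay 1991). The classes $\Pi_1^0$ and $\Pi_2^0$ are those of the arithmetical hierarchy, and *Halt* $\subseteq\{2,3,\dots\}$ is a complete computably enumerable (c.e.) set.

For $\kappa\ge1$, a set $A$ is *$\omega^\kappa$-c.e.* if some algorithm, on each input $n$, prints a non-empty sequence $(\beta^0,b_0),\dots,(\beta^t,b_t)$ such that:

- the vectors $\beta^j\in\mathbb N^\kappa$ decrease strictly in the lexicographic order;
- each $b_j$ is a bit, and $b_t=1$ if and only if $n\in A$.

The algorithm need not halt. These levels of Ershov's hierarchy increase strictly with $\kappa$, have complete sets, contain *Halt* and its complement, and lie in $\Delta_2^0$ (Ershov 1968; Anderson and Csima 2014).

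## 3 Complexity of preferred repairs

### 3.1 Upper bounds / Membership

We first bound the size of the candidates that need to be examined.

**Lemma 5.** If a consistent graph has four isolated nodes with the same value, deleting one of them leaves it consistent.

*Proof.* Let $z$ be the deleted node. We show by induction that each expression keeps its meaning on the remaining nodes. Atoms, tests and Boolean operations are immediate.

In a composition, a projection or a data comparison, $z$ may be a witness related to at most two other nodes. The same holds for a star, if we choose a path without repeated nodes. One of the three other isolated nodes differs from those two. Exchanging it with $z$ is an automorphism, so it can replace $z$ as a witness. Finally, $\alpha^{n,m}$ is a union of compositions. ∎

For a ranking, let $\|\delta(H)\|$ be the sum of the coordinates of $\delta(H)$. A consistent candidate $H$ is *locally optimal* if it is not beaten by a consistent candidate with at most $2\|\delta(H)\|+3|\Sigma_n|$ new nodes. This is a coNP property.

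**Lemma 6.** Let $H$ be locally optimal, and let a consistent $H'$ beat $H$. Then the antichain $S$ given by Observation 3 for their costs is productive.

*Proof.* We have $\delta(H')\le\delta(H)$ on $U_S$. If ${\Downarrow}S$ contains no data value, then $H'$ has at most $\|\delta(H)\|$ new nodes, which contradicts local optimality.

If ${\Downarrow}S$ contains no edge label, then $H'$ inserts at most $\|\delta(H)\|$ edges. So at most $2\|\delta(H)\|$ of its new nodes are not isolated. By Lemma 5 we can delete all but $3|\Sigma_n|$ of the isolated new nodes. This increases no coordinate of the cost, and gives the same contradiction. ∎

**Lemma 7.** Let $w$ be honest, and let $B$ be the total weight of $G$. Every repair costs at most $B$. For $t\le B$, the existence of a consistent candidate of cost at most $t$ can be verified nondeterministically in time polynomial in $B$ and the input size. The same holds if the candidate must also falsify $q$.

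*Proof.* The empty graph is consistent and costs $B$. A candidate of cost at most $B$ inserts at most $B$ facts, each of weight at most $B$.

Consider a permutation of $\Sigma_n$ that preserves weights and fixes the values occurring in $G$, $R$ and $q$. It preserves cost, consistency and the answer to $q$. So we may assume that every other value used is among the first $2B+O(1)$ values of its weight. By honesty, the candidate then has an encoding of size polynomial in $B$ and the input size, and we can guess and check it. ∎

**Proposition 8.** Repair checking is in coNP for inclusion, for rankings with $\kappa=0$, and for honest weights with $w(x)$ polynomially bounded in $|x|$. It is in coNEXP for all honest weights.

*Proof.* For inclusion, guess a proper subset of $G\oplus H$. If $\kappa=0$, Lemma 6 shows that the repairs are exactly the locally optimal candidates. For weights, check consistency and $\delta(H)\le B$, and apply Lemma 7 with $t=\delta(H)-1$. ∎

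### 3.2 Lower bounds

Our machines are nondeterministic one-tape Turing machines with two accepting states, so an accepting run has an *output* in $\{0,1\}$. The next lemma is the Cook–Levin tableau written with a single edge label. Related single-relation encodings appear in Kopczyński and Tan (2018).

**Lemma 9.** Let $a\in\Sigma_e$, and let $M$ be a machine with input alphabet $\Gamma$. There are constraints $R_M$, node expressions $\mathit{out}$ and $\mathit{in}_\gamma$ for $\gamma\in\Gamma$, and a path expression $\mathit{right}$, all depending only on the $a$-edges, with the following properties.

1. In a non-empty graph consistent with $R_M$, the nodes satisfying some $\mathit{in}_\gamma$ form a $\mathit{right}$-path that spells a word $x$. The machine accepts $x$ with some output $b$, and $\mathit{out}$ has truth value $b$ at every node. There is also a node outside this path, called the *origin*.
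2. If $M$ accepts $x$ with output $b$ in $T$ steps, then there is such a graph for $x$ and $b$ with $O((T+|x|+1)^2)$ facts and only $a$-edges. It can be built from the run in polynomial time.

*Proof.* Write configurations as words between end markers $\vdash$ and $\dashv$, with the state placed before the scanned symbol. Let accepting configurations repeat. There is a set of legal $2\times3$ windows such that a row placed under a configuration is a successor of it if and only if all windows are legal (Sipser 2012, proof of the Cook–Levin theorem).

A *colour* is a pair of a tableau symbol and a *row type* in $\{0,1,2\}$. Number the colours $0,\dots,k$, and put

$$\mathit{loop}=\langle a\cap\varepsilon\rangle,\qquad \mathit{step}=[\mathit{loop}](a\cap\overline\varepsilon)[\mathit{loop}],$$

$$\chi_i=\neg \mathit{loop}\wedge\langle a[\mathit{loop}]\,\mathit{step}^{\,i}\rangle\wedge\neg\langle a[\mathit{loop}]\,\mathit{step}^{\,i+1}\rangle .$$

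The $\chi_i$ are pairwise disjoint in every graph. A node satisfying $\chi_i$ is a *cell* of colour $i$. Let $\mathit{right}$ consist of the $a$-edges between cells of equal row type, and $\mathit{down}$ of those between cells of different row types. The constraints say the following.

- $\mathit{right}$ and $\mathit{down}$ are partial functions, and $\mathit{right}\,\mathit{down}=\mathit{down}\,\mathit{right}$.
- A cell has a $\mathit{right}$-successor if and only if its symbol is not $\dashv$. A $\mathit{down}$-edge joins two $\dashv$-cells or two other cells.
- Exactly one cell, the origin, has colour $(\vdash,0)$. Its $\mathit{right}$-path spells an initial configuration padded with blanks, and contains every cell of row type $0$.
- No illegal window occurs.
- From the origin, $\mathit{down}^*\mathit{right}^*$ reaches an accepting state.

Initial configurations form a regular language, and a window can be traversed by a fixed path with tests. So all these conditions are expressible. Let $\mathit{in}_\gamma$ test for the colour $(\gamma,0)$. Let $\mathit{out}$ move to the origin by $\top$ and test whether $\mathit{down}^*\mathit{right}^*$ reaches the accepting state with output $1$.

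For (1), suppose that the first cell of a row has a $\mathit{down}$-successor. By the first two conditions and induction along the row, all its cells have $\mathit{down}$-successors, and these form a row of the same length. The rows below the origin therefore form a run, which accepts by the last condition. Accepting configurations repeat, so only one accepting state is reached.

For (2), take the rectangular tableau of the run. Give the first row type $0$, and alternate types $1$ and $2$ afterwards. Add a path $p_k\to\dots\to p_0$ of nodes with loops, and an edge from each cell of colour $i$ to $p_i$. ∎

We tie the input word to labels in two ways. In the first, a non-empty graph has *type* $(b,z)$ if $\mathit{out}$ has truth value $b$ and exactly $z_i$ facts have label $\ell_i$.

**Corollary 10.** Let $a\in\Sigma_e$, $c\in\Sigma_n$ and $\ell_1,\dots,\ell_k\in\Sigma$ be distinct, and let $W\subseteq\{0,1\}\times\mathbb N^k$ be c.e. There are constraints whose non-empty consistent graphs use only these labels and have exactly the types in $W$. In these graphs, the edges labelled by the $\ell_i$ are loops at pairwise distinct nodes of value $c$, and the origin is a further node of value $c$.

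*Proof.* Let $M$ accept exactly the words $\ell_1^{z_1}\cdots\ell_k^{z_k}$ with outputs $b$ such that $(b,z)\in W$. To $R_M$ add $\ell_i^=\Leftrightarrow \mathit{in}_{\ell_i}$ when $\ell_i$ is a data value. When $\ell_i$ is an edge label, add the two inclusions between $\ell_i$ and $[\mathit{in}_{\ell_i}]$. Require all remaining nodes to have value $c$, and forbid the other edge labels. ∎

For the second way, let $\Sigma_n$ be the positive integers and let $u=u_1\cdots u_k\in\{0,1\}^*2\{0,1\}^*3$. A graph *stores* $u$ if it uses exactly $k$ values other than $1$, and their multiplicities are $4j+u_j$ for $j=1,\dots,k$. Note that:

$$\text{if a graph stores } u \text{ and a value other than } 1 \text{ occurs } 4j+i \text{ times, with } 0\le i\le3, \text{ then } u_j=i. \tag{$*$}$$

**Corollary 11.** For every machine $M$ there are constraints with the following properties. Each non-empty consistent graph stores a word that $M$ accepts, with the output given by $\mathit{out}$. Conversely, suppose that $M$ accepts $u$ with output $b$ in $T$ steps, and let $d_1,\dots,d_k>1$ be distinct. Then some consistent graph has $4j+u_j$ nodes of value $d_j$ for each $j$, and gives $\mathit{out}$ the value $b$. Its other facts are $a$-edges and nodes of value $1$, and their number is polynomial in $T+k$.

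*Proof.* Apply Lemma 9 to a machine that reads $\bullet^{4+u_1}\#\bullet^{8+u_2}\#\cdots\bullet^{4k+u_k}\#$, rejects inputs of any other form, and runs $M$ on $u$. Put $\mathit{last}=\mathit{in}_\bullet\wedge\langle \mathit{right}[\mathit{in}_\#]\rangle$, and add

$$1^{\neq}\Leftrightarrow \mathit{in}_\bullet,\qquad \mathit{in}_\bullet\Rightarrow\neg\langle\varepsilon\neq \mathit{right}[\mathit{in}_\bullet]\rangle,\qquad \mathit{last}\Rightarrow\neg\langle\varepsilon=\overline\varepsilon[\mathit{last}]\rangle .$$

These say that the blocks of $\bullet$-cells are exactly the classes of nodes that share a value other than $1$. ∎

The *numeric weights* are given by $\Sigma_e=\{a\}$, $w(a)=1$, and $w(i)=i$ for each positive integer $i$.

**Theorem 12.** Repair checking under numeric weights is coNEXP-complete.

*Proof.* Membership follows from Proposition 8. Let $O\in\mathrm{NEXP}$. Let $M$ accept every word $x203$ deterministically in polynomial time, and accept $x213$, in exponential time, if and only if $x\in O$. Use the constraints of Corollary 11.

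Given $x$, build the polynomial-size consistent graph $H$ that stores $x203$. Use the value $D$ for position $|x|+2$, and the value $2D+j$ for every other position $j$. Let $G$ be $H$ with one more isolated node of value $D$. Then $G$ stores $x213$, and $\delta(H)=D$. We choose $D=2^{\mathrm{poly}(|x|)}$ larger than the number of facts of $G$ plus the bound of Corollary 11 for $x213$.

A consistent candidate of cost below $D$ has the same nodes of value at least $D$ as $G$. By $(*)$ it stores $x213$, so $x\in O$.

Conversely, if $x\in O$, take the graph of Corollary 11 for $x213$ with the same values. Identify its nodes of value at least $D$ with those of $G$. All changed facts have weight $1$, so it costs less than $D$. Hence $H$ is a repair if and only if $x\notin O$. ∎

## 4 Complexity of CQA

| Criterion | Subset repairs (Pardal et al. 2024) | Symmetric-difference repairs |
|---|---|---|
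| Cardinality | $\Delta_2^p[\log n]$ | $\Delta_2^p[\log n]$ |
| Weights | $\Delta_2^p$ | $\mathrm{P}^{\mathrm{NEXP}}$ |
| Prioritized cardinality | $\Delta_2^p$ | $\Delta_2^p[\log n]$ or $\omega^\kappa$-c.e. |
| Multisets | $\Pi_2^p$ | $\Delta_2^p[\log n]$, $\Pi_1^0$ or $\omega^\kappa$-c.e. |
| Inclusion | $\Pi_2^p$ | $\Pi_1^0$ |
| Prioritized inclusion | $\Pi_2^p$ | $\Pi_2^0$ |

*Table 1: Classes for which CQA is complete in data complexity. In the last column, weights are honest and priorities are attached to labels. The two prioritized rows and the multiset row assume a finite alphabet.*

This section proves the following three theorems.

**Theorem 13.** For honest weights, CQA is in $\mathrm{P}^{\mathrm{NEXP}}$. For numeric weights it is $\mathrm{P}^{\mathrm{NEXP}}$-complete, even on input graphs without edges. For honest weights that are polynomially bounded in the length of a label, including cardinality, it is $\Delta_2^p[\log n]$-complete.

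**Theorem 14.** For every ranking of a finite alphabet, exactly one of the following holds.

1. The ranking is bounded, and CQA is $\Delta_2^p[\log n]$-complete.
2. The ranking is unbounded, $\kappa=0$, and CQA is $\Pi_1^0$-complete.
3. We have $\kappa\ge1$, and CQA is complete for the $\omega^\kappa$-c.e. sets.

Repair checking is in coNP in the first two cases. In the third it is undecidable for some $R$.

If the classes form a chain, case 2 does not occur: $\kappa=0$ then means that the top class contains $\Sigma_e$ or $\Sigma_n$.

**Theorem 15.** Under inclusion, CQA is in $\Pi_1^0$, and it is $\Pi_1^0$-complete with two edge labels and one data value. Under prioritized inclusion it is in $\Pi_2^0$, and it is $\Pi_2^0$-complete for an alphabet of four labels on three levels.

### 4.1 Upper bounds / Membership

**Proposition 16.** The upper bounds of Theorems 13 and 15 hold, as do those of cases 1 and 2 of Theorem 14.

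*Proof.* For weights, Lemma 7 lets us find the optimal cost by binary search with $O(\log B)$ oracle calls. One more call asks whether a consistent candidate of that cost falsifies $q$. In general $B\le 2^{\mathrm{poly}}$ and the oracle is in NEXP. For polynomially bounded weights, $B$ is polynomial and the oracle is in NP.

Whenever repair checking is decidable, the existence of a repair that falsifies $q$ is c.e. By Proposition 8, this covers inclusion and case 2. For prioritized inclusion, a positive instance is one in which every consistent candidate falsifying $q$ is beaten by some consistent candidate. This is a $\Pi_2^0$ condition.

Now let the ranking be bounded. A repair $H$ is not beaten by $\emptyset$. Applying Observation 3 to the antichain of maximal classes gives

$$\delta(H)(K)\le\delta(\emptyset)(K)\quad\text{for some maximal class }K. \tag{$**$}$$

So $H$ inserts $O(|G|)$ nodes or $O(|G|)$ edges. In the second case, Lemma 5 shows that it also has only $O(|G|)$ new nodes.

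Candidates with $O(|G|)$ new nodes have polynomially many possible cost vectors. For each vector, ask in parallel whether such a consistent candidate attains it, and whether one that falsifies $q$ does. The minimal attained vectors are the costs of the repairs, so the answers decide CQA. ∎

The next proof uses the classical ordinal bound behind Dickson's lemma (de Jongh and Parikh 1977). Bounds of this kind were used to count mind changes by Stephan and Ventsov (2001).

**Proposition 17.** For a ranking with $\kappa\ge1$, CQA is $\omega^\kappa$-c.e.

*Proof.* At stage $s$, the *pool* consists of the consistent candidates with at most $s$ new nodes. It is finite up to renaming those nodes. A *witness* is a locally optimal member of the pool that falsifies $q$ and is not beaten within the pool. We guess $b=0$ if there is a witness, and $b=1$ otherwise.

The costs of the repairs form an antichain in the coordinatewise order, so there are finitely many by Dickson's lemma. Eventually the pool contains a repair of each such cost, and also a repair that falsifies $q$ if there is one. From then on its unbeaten members are exactly the repairs in it, and the guess is correct.

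It remains to attach decreasing vectors to the guesses. A *flat* in $\mathbb N^U$ is a set obtained by fixing some coordinates. Its dimension is the number of free coordinates. For each productive $S$ we keep a finite list of flats in $\mathbb N^{U_S}$. The invariant is that the list covers $\delta(H)|_{U_S}$ for every present or future witness $H$.

The graph $\emptyset$ is always in the pool, so witnesses satisfy $(**)$. We can therefore start with the flats $z(K)=t$, for $K$ maximal and $t\le\delta(\emptyset)(K)$. They have dimension at most $\kappa-1$.

Suppose that the guess changes from $0$ to $1$. Choose a witness $H$ of the previous stage. Some $H'$ in the pool now beats it, and the associated antichain $S$ is productive by Lemma 6. Let $x=\delta(H)|_{U_S}$. By Observation 3, $H'$ beats every candidate whose cost on $U_S$ is coordinatewise at least $x$. No such candidate can be a witness again.

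Take a flat containing $x$ from the list for $S$. Replace it by all flats obtained from it by fixing one more coordinate $K$ to a value below $x(K)$. This preserves the invariant.

Let $\gamma\in\mathbb N^\kappa$ count the flats of dimensions $\kappa-1,\dots,0$ in all the lists. Each replacement decreases $\gamma$ lexicographically. At stage $0$ and at each change of guess, print $(2\gamma+(0,\dots,0,b),\,b)$. The printed vector decreases when $b$ drops to $0$. It also decreases when $b$ rises to $1$, because then $\gamma$ has decreased. ∎

### 4.2 Lower bounds

We begin with the decidable cases. The first reduction is analogous to the use of maximum independent sets by Lopatenko and Bertossi (2007).

**Proposition 18.** CQA is $\Delta_2^p[\log n]$-hard for every weight function and every ranking.

*Proof.* Deciding whether a given vertex $v$ lies in some minimum vertex cover of a graph is $\Delta_2^p[\log n]$-complete (Hemaspaandra, Spakowski, and Vogel 2005), and so is the complement.

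Build $G$ with a single data value and an $a$-loop at each vertex. Replace each edge $\{u,u'\}$ by two directed $a$-paths of length two from $u$ to $u'$, through fresh nodes. The only constraint is

$$\neg\langle[\mathit{loop}](a\cap\overline\varepsilon)(a\cap\overline\varepsilon)[\mathit{loop}]\rangle.$$

It is preserved by deleting facts and by adding isolated nodes. So the repairs only delete $a$-edges, and delete as few as possible.

Suppose that a repair deletes an edge from the two paths for $\{u,u'\}$. If the loop at $u$ or at $u'$ is deleted, that edge can be restored. Otherwise both paths are cut, and it is cheaper to restore them and delete the loop at $u$. The repairs therefore delete exactly the loops of the minimum vertex covers. For $q=a$, the pair $(v,v)$ is a consistent answer if and only if $v$ lies in no such cover. ∎

In the next three proofs the query is $q=[\mathit{out}]$, asked at a pair $(v,v)$.

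**Proposition 19.** CQA under numeric weights is $\mathrm{P}^{\mathrm{NEXP}}$-hard on graphs without edges.

*Proof.* Let $A$ be decided by a polynomial-time machine with oracle $O\in\mathrm{NEXP}$. We may assume that on input $x$ it makes exactly $m=m(|x|)$ queries, whatever answers it receives.

We follow Krentel's (1988) encoding of oracle answers. Read $y\in\{0,1\}^m$ as a sequence of answers, with $0$ meaning *yes*. Call $y$ *sound* if, in the run on $x$ with these answers, every query answered *yes* is in $O$. The sequence $y^*$ of true answers is the lexicographically least sound one. Indeed, at the first position where a sound $y$ differs from $y^*$, the query is the same, so $y$ must wrongly answer *no*.

Let $M$ accept $x2y3$ exactly when $|y|=m(|x|)$ and $y$ is sound, and let it output the verdict of the run with answers $y$. It takes nondeterministic exponential time. Use the constraints of Corollary 11. Choose $D=2^{\mathrm{poly}(|x|)}\ge 2$ greater than the number of other facts in that corollary, for all these words.

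Let $u=x\,2\,0^m\,3$. The graph $G$ has no edges, and has $4j+u_j$ nodes of value $d_j$ for each position $j$. The position of the $i$-th answer gets the value $2^{m-i}D$. Every other position $j$ is *frozen* and gets the value $2^mD+j$. Let $v$ be a node with a frozen value. This construction takes polynomial time.

Write $\mathrm{val}(y)=\sum_i y_i2^{m-i}$. A consistent graph storing $x2y^*3$ is obtained from $G$ by inserting one node of value $2^{m-i}D$ for each $i$ with $y^*_i=1$, and fewer than $D$ facts of weight $1$. So every repair $H$ satisfies

$$\delta(H)<D(\mathrm{val}(y^*)+1)\le 2^mD .$$

Consequently $H$ neither inserts nor deletes a node with a frozen value. It contains $v$, and by $(*)$ it stores $x2y3$ for the same $x$ and some sound $y$.

If $y_i=1$, then by $(*)$ the value $2^{m-i}D$ has different multiplicities in $G$ and $H$. Hence $\delta(H)\ge D\,\mathrm{val}(y)$, which gives $\mathrm{val}(y)\le\mathrm{val}(y^*)$. As $y$ is sound, $y=y^*$. So $\mathit{out}$ holds in $H$ if and only if $x\in A$. ∎

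Propositions 16, 18 and 19 prove Theorem 13. We turn to the undecidable cases of Theorem 14.

**Proposition 20.** CQA is $\Pi_1^0$-hard for every unbounded ranking.

*Proof.* There are a maximal class $K$, an edge label $a\notin K$ and a data value $c\notin K$. Choose $\ell\in K$, and apply Corollary 10 to the single label $\ell$ and the set

$$W=\{(1,4n):n\ge2\}\cup\{(0,4n+1):n\in \mathit{Halt}\}.$$

Given $n\ge 2$, find by search a consistent graph $H_n$ of type $(1,4n)$, and let $v$ be its origin. Obtain $G$ by adding one $\ell$-fact: an isolated node if $\ell$ is a data value, and a loop at $v$ otherwise. The cost of $H_n$ is $w(\ell)$ on $K$ and zero elsewhere.

A repair $H$ with $\delta(H)(K)>0$ costs at least as much as $H_n$ in every coordinate, so it has the same cost. It differs from $G$ in one $\ell$-fact. It therefore contains $v$ and has type $(1,4n)$, so it satisfies the query.

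A repair with $\delta(H)(K)=0$ has $4n+1$ facts labelled $\ell$. It falsifies the query, and it exists only if $n\in \mathit{Halt}$.

Conversely, if $n\in \mathit{Halt}$, rename the nodes of a consistent graph of type $(0,4n+1)$ so that its $\ell$-facts are those of $G$. Its cost on $K$ is zero. Since $K$ is maximal, so is that of any candidate beating it. Thus the answer is positive if and only if $n\notin \mathit{Halt}$. ∎

**Proposition 21.** For a ranking with $\kappa\ge1$, CQA is hard for the $\omega^\kappa$-c.e. sets.

*Proof.* Choose a productive $S$ with $U_S=\{K_1,\dots,K_\kappa\}$, listed so that $K_h>K_i$ implies $h<i$. Choose labels $\ell_i\in K_i$, and take an edge label $a$ and a data value $c$ from the classes in ${\Downarrow}S$. Let $\mathbf 1_S\in\{0,1\}^\kappa$ be the indicator vector of $S$.

Let $A$ be $\omega^\kappa$-c.e., and let $(\beta^0,b_0),\dots,(\beta^t,b_t)$ be the sequence printed on input $n$. The *records* of $n$ are

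$$(b_j,\ 2\beta^j+\mathbf 1_S)\ \text{ for } j\le t,\qquad\qquad (1,\ 2\beta^j)\ \text{ for } j<t .$$

They can be enumerated, since the second kind becomes known when entry $j+1$ is printed. Its purpose is to overrule the outdated guess $b_j$.

*Separating the inputs.* Let $B_n$ be the largest coordinate of $2\beta^0+\mathbf 1_S$, which is computable from $n$. Define

$$g(n,k)=4^{\pi}+k,\qquad\text{where }\pi=2^n3^{\max(k,B_n)},$$

and put $N=g(n,0)$. The function $g$ is strictly increasing in $k$, and $g(n,k)=N+k$ for $k\le B_n$.

We always have $4^\pi\le g(n,k)<2\cdot4^\pi$, and different inputs use different exponents $\pi$. So for $n'\neq n$ and every $k'$,

$$|g(n',k')-N|\ge N/2>B_n .$$

*Construction.* Apply Corollary 10 to the set of all types $(b,(g(n,x_1),\dots,g(n,x_\kappa)))$, where $n$ is any input and $(b,x)$ is a record of $n$. Each non-empty consistent graph then determines an input and one of its records.

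The graph $G_n$ has an isolated node $v$ of value $c$, and $N$ further nodes for each $i$. These have value $\ell_i$ if $\ell_i$ is a data value. Otherwise they have value $c$ and an $\ell_i$-loop. There are no other edges.

Put $f_i(k)=w(\ell_i)(g(n,k)-N)$, which is strictly increasing in $k$. A consistent candidate with input $n$ and record $(b,x)$ costs at least $f_i(x_i)$ on $K_i$. For each record of $n$, equality holds for all $i$ in a consistent graph whose nodes have been renamed so that it contains the $\ell_i$-facts of $G_n$. Call such a candidate *tight*.

*Every repair has input $n$.* The empty graph, and every consistent candidate with another input, costs more than $w(\ell_i)B_n$ on each $K_i$. A tight candidate for $(b_0,2\beta^0+\mathbf 1_S)$ costs at most that much, and so beats it by Observation 3.

*Every repair contains $v$.* By Corollary 10, a consistent candidate with input $n$ has at least as many nodes of value $c$ as $G_n$. If it lacks $v$, one of these nodes is new. Renaming that node to $v$ saves an insertion and a deletion. No other cost changes, because $v$ is isolated in $G_n$.

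*No repair has an outdated record.* For $j<t$, a candidate with record $(b_j,2\beta^j+\mathbf 1_S)$ is beaten by a tight candidate for $(1,2\beta^j)$, again by Observation 3.

*Some repair has the last record.* Let $H^*$ be tight for $(b_t,2\beta^t+\mathbf 1_S)$, and let $H$ be a repair that equals or beats $H^*$. Suppose that $H$ has record $(1,2\beta^j)$ with $j<t$. Let $i$ be the first coordinate where $\beta^j$ and $\beta^t$ differ. Then $2\beta^j_i\ge2\beta^t_i+2$, so $\delta(H)(K_i)>\delta(H^*)(K_i)$.

Every class above $K_i$ is some $K_h$ with $h<i$. It is not in $S$, because $K_i\notin{\Downarrow}S$. The two record vectors thus agree at $h$, which gives $\delta(H)(K_h)\ge\delta(H^*)(K_h)$. By Definition 2, $H$ neither equals nor beats $H^*$, a contradiction.

So every repair contains $v$ and has output $1$ or $b_t$, and some repair has output $b_t$. The answer is positive if and only if $b_t=1$. ∎

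This completes the classification of CQA in Theorem 14. If repair checking were decidable for the constraints of Proposition 21 with $A=\mathit{Halt}$, then *Halt* would be in $\Pi_1^0$. Together with Proposition 8, this proves the last assertion of the theorem.

**Corollary 22.** Suppose that $|\Sigma_e|\ge2$ and $|\Sigma_n|\ge2$, where $\Sigma_n$ may be infinite. For every partial order on $\Sigma$, CQA under the multiset criterion is undecidable for some fixed $R$ and $q$.

*Proof.* Restrict the order to two edge labels and two data values. Its classes are singletons, so the resulting ranking is unbounded. The constraints of Proposition 20 forbid all labels outside this restriction, so that reduction applies unchanged. ∎

It remains to prove the lower bounds for the inclusion criteria. Undecidability under plain inclusion is due to Barceló and Fontaine (2017). We give a short reduction to establish its exact level.

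*Proof of Theorem 15.* For inclusion, use edge labels $a,e$ and a value $c$. Let $\mathit{cyc}$ be true everywhere if the $e$-edges form one non-empty directed cycle, and false everywhere otherwise. This is expressible: $e$ is a non-empty partial function, and $e^*$ relates any two nodes incident with $e$-edges.

Let $M$ accept $\bullet^n$ if and only if $n\in \mathit{Halt}$. The constraints say that, if $\mathit{cyc}$ holds, then so do $R_M$ and $\langle e\rangle\Leftrightarrow \mathit{in}_\bullet$. Let $G$ be an $e$-cycle of length $n\ge2$ through a node $v$, and ask $q=[\neg \mathit{cyc}]$ at $(v,v)$.

A candidate that lacks a fact of $G$ lacks one of its edges. Deleting only that edge gives a consistent graph that satisfies the query. So a repair that falsifies the query contains $G$ and satisfies $\mathit{cyc}$. Its cycle is that of $G$, and hence $n\in \mathit{Halt}$.

Conversely, if $n\in \mathit{Halt}$, Lemma 9 gives a consistent superset of $G$ with no inserted $e$-edge. A repair that equals or beats it has the same properties, and so falsifies the query.

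For prioritized inclusion, add a value $d$, and take the levels $P_1=\{d\}$, $P_2=\{e\}$ and $P_3=\{a,c\}$. Write a $\Pi_2^0$-complete set as $\{n\ge1:(n,k)\in Z\text{ for all }k\ge2\}$, with $Z$ c.e. For $n\ge1$ and $k\ge2$, let $M$ accept $\bullet^n\circ^k\dagger$ with output $0$, and accept $\bullet^n\circ^k$ with output $1$ if $(n,k)\in Z$. It accepts nothing else.

To $R_M$ add $d^=\Leftrightarrow \mathit{in}_\bullet$. Also require the $e$-edges to consist of one cycle through exactly the $\circ$-cells, together with a loop at the $\dagger$-cell if there is one. Let $G$ consist of $n$ isolated nodes of value $d$, let $v$ be one of them, and ask $q=[\mathit{out}]$ at $(v,v)$.

Some consistent candidate has exactly the $d$-nodes of $G$, so every repair does. Among such candidates, consider one with output $0$ and parameter $k$. Its $e$-edges are a $k$-cycle and a loop. The only proper subset that a consistent candidate can have is the cycle alone, and this is possible exactly when $(n,k)\in Z$.

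If $(n,k)\in Z$ for every $k\ge2$, no repair therefore has output $0$. If $(n,k)\notin Z$ for some $k\ge 2$, fix the $d$-nodes and $e$-edges of such a candidate, and choose a consistent candidate that is minimal on $P_3$ subject to this. It is a repair with output $0$. ∎

## 5 Conclusions and Future Work

Once insertions are allowed, the preference criterion decides whether consistent answers can be computed at all. Cardinality and honest weights make the cost of deleting everything a finite budget. For cardinality that budget is polynomial, and the bound for subset repairs survives. For numeric weights it is exponential, and CQA becomes $\mathrm{P}^{\mathrm{NEXP}}$-complete. A ranking of a finite alphabet gives a decidable problem exactly when each maximal class contains all edge labels or all data values.

Our lower bounds use negation, and we have not classified the positive fragments of GXPath. For multiset orders on infinite data domains, Corollary 22 gives undecidability but not the exact level. It would also be useful to identify constraint languages with limited negation for which weighted symmetric-difference repairs stay polynomially small.

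## References

Abriola, S.; Cifuentes, S.; Martinez, M. V.; Pardal, N.; and Pin, E. 2023a. On the complexity of finding set repairs for data-graphs. *JAIR* 76:721–759.

Abriola, S.; Cifuentes, S.; Pardal, N.; and Pin, E. 2023b. Data-graph repairs: the preferred approach. arXiv:2304.00931.

Ahmetaj, S.; Merkl, T. C.; and Pichler, R. 2024. Consistent query answering over SHACL constraints. arXiv:2406.16653.

Anderson, B., and Csima, B. 2014. A bounded jump for the bounded Turing degrees. *Notre Dame J. Formal Logic* 55(2).

Arenas, M.; Bertossi, L.; and Chomicki, J. 1999. Consistent query answers in inconsistent databases. In *PODS*.

Barceló, P., and Fontaine, G. 2017. On the data complexity of consistent query answering over graph databases. *JCSS* 88:164–194.

Buss, S., and Hay, L. 1991. On truth-table reducibility to SAT. *Information and Computation* 91(1).

de Jongh, D., and Parikh, R. 1977. Well-partial orderings and hierarchies. *Indagationes Mathematicae* 39.

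Dershowitz, N., and Manna, Z. 1979. Proving termination with multiset orderings. *CACM* 22(8).

Ershov, Y. 1968. On a hierarchy of sets II. *Algebra and Logic* 7.

Hemachandra, L. 1989. The strong exponential hierarchy collapses. *JCSS* 39(3).

Hemaspaandra, E.; Spakowski, H.; and Vogel, J. 2005. The complexity of Kemeny elections. *TCS* 349(3).

Jones, N., and Selman, A. 1974. Turing machines and the spectra of first-order formulas. *J. Symbolic Logic* 39(1).

Kopczyński, E., and Tan, T. 2018. A note on first-order spectra with binary relations. *LMCS* 14(2).

Krentel, M. 1988. The complexity of optimization problems. *JCSS* 36(3).

Libkin, L.; Martens, W.; and Vrgoč, D. 2016. Querying graphs with data. *JACM* 63(2).

Lopatenko, A., and Bertossi, L. 2007. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. In *ICDT*.

Pardal, N.; Cifuentes, S.; Pin, E.; Martinez, M. V.; and Abriola, S. 2024. Computational complexity of preferred subset repairs on data-graphs. arXiv:2402.09265.

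Sipser, M. 2012. *Introduction to the Theory of Computation*, 3rd edition. Cengage.

Stephan, F., and Ventsov, Y. 2001. Learning algebraic structures from text. *TCS* 268(2).

Trakhtenbrot, B. 1950. The impossibility of an algorithm for the decision problem on finite classes. *Doklady AN SSSR* 70.
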